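\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Linear systems with nonnegative controls on time scales. Controllability criterion and controllability time.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
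Linear constant-coefficient systems on time scales are considered, with controls that are nonnegative or, more generally, lie in a convex cone with nonempty interior. On every time scale unbounded above, controllability from every initial time is characterized by the Kalman rank condition and a sign condition on real left eigenvectors. This contains the criteria of Brammer and of Evans and Murthy, and requires neither regressivity nor bounded graininess. For systems without real eigenvalues a bound on the controllability time is obtained that holds on all time scales. If the rank condition is satisfied and the eigenvalues obey $\re\lambda\leq\alpha$ and $|\im\lambda|\geq\omega>0$, then an $n$-dimensional system is controllable on every interval on which the argument of the scalar exponential function $e_{\alpha+i\omega}$ increases by $700n$. This is optimal up to the constant: for even $n$ and $\alpha\geq0$ there is a system in this class for which an increase of $n/3$ is insufficient on every time scale.
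\end{abstract}

\section{Introduction}

A heater, a thruster or a dose of a drug acts in one direction only. It is therefore natural to ask what the system $x^\Delta=Ax+Bu$ can reach when $u$ has to be nonnegative. The answer depends on the model of time. In continuous time Saperstone and Yorke \cite{SY} showed that one nonnegative input gives controllability exactly when the Kalman rank condition holds and $A$ has no real eigenvalues. Brammer \cite{Br} found the criterion for several inputs. In discrete time only the nonnegative eigenvalues of the transition matrix are an obstacle. This is due to Evans and Murthy \cite{EM} for one input; see \cite{Ev}, \cite{KC} for more general constraints.

Calculus on time scales \cite{H}, \cite{Bh} covers both models, as well as nonuniform sampling and time domains that mix intervals with jumps. Controllability with unconstrained controls is well understood in this setting \cite{BP}, \cite{DGJM}, \cite{BW}. There is a criterion, namely the rank condition, and there is a universal bound on time: any interval with $n+1$ points will do. Nonnegative controls on time scales were studied by Bartosiewicz \cite{Ba}, \cite{Ba2} for positive systems, whose states stay in the nonnegative orthant. In \cite{Ba} he determined when the reachable cone on an interval has interior points and when it equals the orthant. His aim was to find statements valid for all time scales, although the continuous and discrete criteria differ. He also observed that bounds on the number of steps known for homogeneous time scales fail for nonhomogeneous ones.

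In this paper we pursue the same aim for arbitrary matrices $A$ and $B$. We ask when the reachable cone is the whole state space, and how soon. As far as we know, neither question has been answered for general time scales. The classical arguments depend on translation invariance of time. It makes the reachable cones increase with the final time, and it makes their union invariant under the free motion, so that a theorem of Perron--Frobenius type applies to the dual cone (see e.g. \cite{AFO}). It also allows one to convolve controls that cancel individual modes. On a general time scale none of these properties is available.

We prove two main results. Theorem~\ref{thB} is a necessary and sufficient spectral condition for controllability from every initial time, on any time scale unbounded above. Only the longest recurring gaps of the time scale enter this condition, however rare they are. Theorem~\ref{thT} is a counterpart of the rule of $n+1$ points for systems without real eigenvalues. Time is measured by the angle through which one scalar exponential function turns, and the angle $700n$ is always sufficient. The bound does not depend on the norm of $A$, on $B$, or on the arrangement of the gaps. Proposition~\ref{pS} shows that its order cannot be improved. We have not tried to optimize the constant.

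The proofs rest on two facts about nonnegative solutions of scalar equations with constant coefficients. Nonnegativity survives when the longest gaps of the time scale are closed. Under suitable assumptions it also survives repeated application of a resolvent, except near the end of the interval. The second fact replaces convolution and lets us remove the eigenvalues one dyadic annulus at a time. Its proof is a finite-interval version of the idea behind the Pringsheim--Landau theorem on Laplace transforms of nonnegative functions \cite{W}. Cancelling a root by a polynomial with nonnegative coefficients goes back to Poincar\'e \cite{P}.

Section~\ref{sec2} sets the notation and gives a dual description of controllability. Nonnegative solutions are studied in Section~\ref{sec3}, and the results on controllability are proved in Section~\ref{sec4}.

\section{Preliminaries}\label{sec2}

We use the standard notation of the calculus on time scales, for which we refer to \cite{Bh}.

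\subsection{Exponential function}

A time scale $\T$ is a nonempty closed subset of $\R$. Its forward jump, backward jump and graininess are denoted by $\sigma$, $\rho$ and $\mu$, and $[s,t]_\T=[s,t]\cap\T$. A \emph{gap} of $\T$ is an interval $(\tau,\sigma(\tau))$ with $\mu(\tau)>0$. For $s\leq t$ in $\T$ let $\ell(t,s)$ be the Lebesgue measure of $[s,t]_\T$. The scalar exponential function is
\begin{equation}\label{prod}
e_z(t,s)=e^{z\ell(t,s)}\prod_{\tau\in[s,t)_\T}(1+\mu(\tau)z)=\sum_{j\geq0}h_j(t,s)z^j .
\end{equation}
Indeed, the middle expression has the semigroup property, equals $1+\mu z$ across a gap, and is $1+z(t-s)+O((t-s)^2)$, so it solves $x^\Delta=zx$. It is an entire function of $z$ with only real zeros, and its value at a matrix $A$ is $e_A(t,s)$. We use only forward solutions, so regressivity is not assumed. A superscript will indicate the time scale when necessary.

\begin{proposition}\label{pE}
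Let $s\leq t$ belong to $\T$.\\
i) $0\leq h_j(t,s)\leq (t-s)^j/j!$, so $|e_z(t,s)|\leq e^{|z|(t-s)}$.\\
ii) If the gaps of $[s,t]_\T$ have length at most $\delta$ and $t-s\geq j\delta$, then $j!\,h_j(t,s)\geq\prod_{i=0}^{j-1}(t-s-i\delta)$.\\
iii) If these gaps have length at most $1$, then $h_j(t,s)\geq1$ for $t-s\geq j$, and
\[
|e_z(t,s)|\geq(3/2)^{t-s}\ \text{ for }\re z\geq\tfrac12,\qquad
0\leq e_z(t,s)\leq(2/3)^{t-s}\ \text{ for }z\in[-1,-\tfrac12].
\]
\end{proposition}

\begin{proof}
Expanding \eqref{prod} shows that $j!\,h_j(t,s)$ is the volume of the set of points of $[s,t]^j$ with no two coordinates in the same gap. This gives i), ii) and the first part of iii). For the rest apply to \eqref{prod} the inequalities $e^{1/2}\geq 3/2$, $1+\mu/2\geq(3/2)^\mu$ and $1-\mu/2\leq e^{-\mu/2}$, where $0\leq\mu\leq1$.
\end{proof}

\begin{definition}
Let $\alpha\in\R$ and $\omega>0$. The \emph{rotation} of $\alpha+i\omega$ on $[s,t]_\T$ is
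\[
\Theta_{\alpha+i\omega}(t,s)=\omega\,\ell(t,s)+\sum_{\tau\in[s,t)_\T}\Arg\bigl(1+\mu(\tau)(\alpha+i\omega)\bigr).
\]
\end{definition}

Here $\Arg$ is the principal argument, so each gap contributes less than $\pi$. The rotation is the total increase of the argument of $e_{\alpha+i\omega}$, and it is continuous in $\alpha$. For $\T=\R$ it equals $\omega(t-s)$. On every time scale
\begin{equation}\label{rot}
\frac{\pi\omega}{4}\Bigl(\ell(t,s)+\sum_{\tau\in[s,t)_\T}\min\{\mu(\tau),1/\omega\}\Bigr)\leq\Theta_{i\omega}(t,s)\leq\omega(t-s).
\end{equation}

\subsection{Scalar equations and polynomials}

A \emph{segment} is a compact time scale $\Sg$ with $\min\Sg=0$. Its \emph{length} is $\max\Sg$.

Let $\chi$ be a nonzero real polynomial. A \emph{$\chi$-functional} is a linear map $L:\R[z]\to\R$ that vanishes on all multiples of $\chi$. If $\chi$ is constant, then $L=0$. We extend $L$ to complex polynomials by linearity, and then to functions holomorphic near the roots of $\chi$ by Hermite interpolation at these roots. The functional always acts in the variable $z$. The basic example is $L(g)=c^Tg(A)b$, with $\chi$ the characteristic polynomial of $A$.

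The function
\[
f(t)=L(e_z(t,0)),\qquad t\in\Sg,
\]
solves the scalar delta differential equation with characteristic polynomial $\chi$. We say that $L$ is \emph{nonnegative on $\Sg$} if $f(t)\geq0$ for all $t\in\Sg$.

\begin{proposition}\label{pV}
Let $\Sg$ have length $T$, let $r\in\Sg$, and assume that $r=0$ or that $\chi$ has no real roots. If $f$ vanishes on $[r,T]_\Sg$ and this set has at least $\deg\chi$ points, then $L=0$.
\end{proposition}

\begin{proof}
Put $f_j(t)=L(z^je_z(t,0))$, so that $f_j^\Delta=f_{j+1}$. If $f_j$ vanishes on $[r,t]_\Sg$ with $t>r$, then $f_{j+1}$ vanishes on $[r,\rho(t)]_\Sg$. Hence $f_j(r)=0$ for $j<\deg\chi$, and so $L(g(z)e_z(r,0))=0$ for every $g$. Under either assumption $e_z(r,0)$ does not vanish at the roots of $\chi$. Thus $L=0$.
\end{proof}

For $\delta>0$ let $\Pc_\delta$ be the set of polynomials that have nonnegative coefficients when expanded in powers of $1+\delta z$. This set is closed under multiplication. The next fact is classical (cf. \cite{P}). We use the convention $\Arg 0=\pi$.

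\begin{proposition}\label{pP}
If $w\in\C$ and $|\Arg w|\geq\theta>0$, then $w$ and $\bar w$ are roots of a nonzero polynomial with nonnegative coefficients and of degree at most $\lceil\pi/\theta\rceil$.
\end{proposition}

\begin{proof}
The numbers $w^j$, $0\leq j\leq\lceil\pi/\theta\rceil$, do not lie in an open half-plane bounded by a line through $0$. So $0$ belongs to their convex hull.
\end{proof}

A convex cone $K$ is \emph{pointed} if $K\cap(-K)=\{0\}$. We shall use the Perron--Frobenius theorem in the following form \cite[Chapter~1]{BePl}: if a linear map of $\R^n$ sends a closed pointed convex cone $K\neq\{0\}$ into itself, then it has an eigenvector in $K$.

\subsection{Control systems}

Let $\Sigma$ be the system
\begin{equation}\label{sys}
x^\Delta(t)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in U,
\end{equation}
on a time scale $\T$. The matrices $A$ and $B$ are real and constant. Throughout the paper $U\subseteq\R^m$ is a convex cone that contains $0$ and has nonempty interior. The main case is $U=\R^m_+$. A cone with empty interior may be treated by restricting $B$ to its linear span. Controls are piecewise continuous, as in \cite{Ba}. The states reachable from $0$ on $[t_0,t_1]_\T$, where $t_0<t_1$, form the convex cone
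\[
\Rc^{[t_0,t_1]}=\Bigl\{\int_{t_0}^{t_1}e_A(t_1,\sigma(\tau))Bu(\tau)\Delta\tau\ :\ u(\tau)\in U\Bigr\}.
\]

\begin{definition}
The system $\Sigma$ is \emph{$U$-controllable on $[t_0,t_1]_\T$} if $\Rc^{[t_0,t_1]}=\R^n$. It is \emph{$U$-controllable from the initial time $t_0$} if $\bigcup_{t_1>t_0}\Rc^{[t_0,t_1]}=\R^n$.
\end{definition}

The first property means that any state at time $t_0$ can be steered to any state at time $t_1$. By the Cayley--Hamilton theorem each of the two properties implies the rank condition
\begin{equation}\label{rank}
{\rm rank}(B,AB,\ldots,A^{n-1}B)=n .
\end{equation}

The \emph{reflected segment} of $[t_0,t_1]_\T$ is $\Sg=\{t_1-t:t\in[\sigma(t_0),t_1]_\T\}$. For $c\in\R^n$ and $u\in U$ let $L_{c,u}(g)=c^Tg(A)Bu$.

\begin{proposition}\label{pD}
Assume \eqref{rank}. If $\Sigma$ is not $U$-controllable on $[t_0,t_1]_\T$, then there is $c\neq0$ such that all the functionals $L_{c,u}$, $u\in U$, are nonnegative on the reflected segment, and at least one of them is nonzero.
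\end{proposition}

\begin{proof}
A convex cone different from $\R^n$ lies in a half-space $\{x:c^Tx\geq0\}$ with $c\neq0$. Let $\tau\in[t_0,t_1)_\T$ and $u\in U$. Use the control equal to $u$ on $[\tau,\tau')_\T$ and to $0$ elsewhere, where $\tau'=\sigma(\tau)$ if $\mu(\tau)>0$, and $\tau'$ decreases to $\tau$ otherwise. This gives $c^Te_A(t_1,\sigma(\tau))Bu\geq0$. The points $\sigma(\tau)$ are dense in $[\sigma(t_0),t_1]_\T$, and \eqref{prod} shows that $e^\T_A(t_1,t_1-t)=e^\Sg_A(t,0)$ for $t\in\Sg$. So $L_{c,u}$ is nonnegative on $\Sg$. Since $U$ spans $\R^m$, vanishing of all the $L_{c,u}$ would contradict \eqref{rank}.
\end{proof}

\section{Nonnegative solutions}\label{sec3}

To \emph{close} a gap $(r,r+H)$ of a segment means to shift the part lying to the right of the gap by $H$ to the left. The two ends of the gap become one point. The lengths of the other gaps and the Lebesgue measure of the segment do not change.

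\begin{proposition}\label{pG}
Let a $\chi$-functional $L$ be nonnegative on a segment $\Sg$ of length $T$. Let $\delta>0$ and let $N$ be the number of gaps of $\Sg$ longer than $\delta$. Denote by $\Sg_0$ the segment obtained by closing these gaps, by $T_0$ its length, and put $E(z)=e^{\Sg_0}_z(T_0,0)$. Then:\\
a) $L$ is nonnegative on $\Sg_0$;\\
b) $L(EP)\geq0$ for every $P\in\Pc_\delta$ of degree at most $N$;\\
c) if $N\geq1$ and $L(EP)=0$ for some $P\in\Pc_\delta$ of degree exactly $N$, then $L(e^\Sg_z(t,0))=0$ for $t\in[r,T]_\Sg$, where $r$ is the left end of the first gap longer than $\delta$.
\end{proposition}

\begin{proof}
Put $\Sg_N=\Sg$. For $k=N,\ldots,1$ let $(r_k,r_k+H_k)$ be the last among the longest gaps of $\Sg_k$, and let $\Sg_{k-1}$ be obtained by closing it. Then $H_k>\delta$. Let $T_k$ be the length of $\Sg_k$ and let $f_k(t)=L(e^{\Sg_k}_z(t,0))$.

a) By \eqref{prod}, $f_{k-1}(t)=f_k(t)$ for $t\leq r_k$. For $t\in\Sg_{k-1}$ with $t\geq r_k$ we have $e^{\Sg_k}_z(t+H_k,0)=(1+H_kz)e^{\Sg_{k-1}}_z(t,0)$. Therefore
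\[
H_kf_{k-1}^\Delta(t)=-f_{k-1}(t)+f_k(t+H_k),\qquad t\in[r_k,T_{k-1})_{\Sg_{k-1}}.
\]
Variation of constants on $\Sg_{k-1}$ gives, for $t\geq r_k$,
\begin{equation}\label{close}
f_{k-1}(t)=e_{-1/H_k}(t,r_k)f_k(r_k)+\frac1{H_k}\int_{r_k}^te_{-1/H_k}(t,\sigma(\tau))f_k(\tau+H_k)\Delta\tau .
\end{equation}
The gaps of $\Sg_{k-1}$ to the right of $r_k$ are shorter than $H_k$, so the exponentials in \eqref{close} are strictly positive. Thus $f_k\geq0$ implies $f_{k-1}\geq0$, and all the $f_k$ are nonnegative.

b) Let $q_k(z)=\prod_{j=1}^k(1+H_jz)$. Then $L(Eq_k)=f_k(T_k)\geq0$ for $0\leq k\leq N$. From
\[
(1+\delta z)q_k=\Bigl(1-\frac{\delta}{H_{k+1}}\Bigr)q_k+\frac{\delta}{H_{k+1}}q_{k+1}
\]
it follows that for $j\leq N$ the polynomial $(1+\delta z)^j$ is a combination of $q_0,\ldots,q_j$ with strictly positive coefficients. This proves b).

c) Now $P$ is a combination of all of $q_0,\ldots,q_N$ with strictly positive coefficients, so $f_k(T_k)=0$ for every $k$. Formula \eqref{close} with $t=T_{k-1}$ then shows that $f_k$ vanishes on $[r_k,T_k]_{\Sg_k}$ for $k\geq1$. Let $s_k$ be the left end of the first gap of $\Sg_k$ longer than $\delta$. We check by induction that $f_k$ vanishes on $[s_k,T_k]_{\Sg_k}$. If $s_k=r_k$, which is the case for $k=1$, this has just been shown. Otherwise $s_k=s_{k-1}<r_k$, and $f_k=f_{k-1}=0$ on the remaining part $[s_k,r_k]_{\Sg_k}$. The case $k=N$ is c).
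\end{proof}

\begin{corollary}\label{cG}
Let $\chi$ have no real roots and divide a nonzero polynomial $P\in\Pc_\delta$. If a nonzero $\chi$-functional is nonnegative on $\Sg$, then $\Sg$ has fewer than $\deg P$ gaps longer than $\delta$.
\end{corollary}

\begin{proof}
Otherwise $N\geq\deg P\geq\deg\chi\geq1$. Apply Proposition~\ref{pG}c) to $P(z)(1+\delta z)^{N-\deg P}$. The set $[r,T]_\Sg$ has more than $N$ points, so the functional is zero by Proposition~\ref{pV}.
\end{proof}

The next proposition is the main estimate of the paper. It needs no upper bound on the moduli of the roots.

\begin{proposition}\label{pR}
Let $d>0$ and let all the roots $\lambda$ of $\chi$ be nonreal and satisfy $\re\lambda\leq0$ and $|\lambda|\geq d$. Let $L$ be a nonzero $\chi$-functional, nonnegative on a segment $\Sg$ of length $T$ whose gaps have length at most $1/d$. Then for every integer $k\geq\deg\chi$
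\[
L\bigl((d-z)^{-j}e_z(t,0)\bigr)>0\qquad\text{for }1\leq j\leq k,\quad t\in\Sg,\quad t\leq T-90k/d .
\]
\end{proposition}

\begin{proof}
Replacing $\Sg$ by $d\,\Sg$ and $z$ by $z/d$, we may assume that $d=1$. Note that $k\geq2$. Normalize $\chi$ so that $\chi(\zeta)=\prod_\lambda(1-\zeta/\lambda)$. Then $|\chi(\zeta)|\leq2^k$ for $|\zeta|\leq1$. Pairing conjugate roots shows that $\chi$ has nonnegative coefficients.

For $a\leq b$ in $\Sg$ put $M(a,b)=\int_a^bf(\tau)\Delta\tau$, where $f(\tau)=L(e_z(\tau,0))$. Define
\[
G_a(\zeta)=L\Bigl(\frac{e_z(a,0)}{\zeta-z}\Bigr),\qquad
R_a(\zeta)=\chi(\zeta)G_a(\zeta)=L\Bigl(e_z(a,0)\frac{\chi(\zeta)-\chi(z)}{\zeta-z}\Bigr).
\]
Thus $R_a$ is a polynomial of degree less than $k$. It is not zero. Otherwise the expansion of $G_a$ at infinity would give $L(z^je_z(a,0))=0$ for all $j$, and hence $L=0$. So
\[
g_a:=\max_{|\zeta|\leq1}|R_a(\zeta)|>0 .
\]
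As a function of time, $R$ satisfies $R^\Delta=\zeta R-\chi(\zeta)f$. Consequently
\begin{equation}\label{res}
R_b(\zeta)=e_\zeta(b,a)R_a(\zeta)-\chi(\zeta)\int_a^be_\zeta(b,\sigma(\tau))f(\tau)\Delta\tau .
\end{equation}

\emph{Step 1.} We show that
\begin{equation}\label{st1}
\max\{g_a,g_b\}\leq60^kM(a,b)\qquad\text{if }b-a\geq9k .
\end{equation}
Let $g=\max\{g_a,g_b\}$. By \eqref{res} and Proposition~\ref{pE}iii), the number $(2/3)^{9k}g+2^kM(a,b)$ bounds $|R_b|$ on $[-1,-\frac12]$. Dividing \eqref{res} by $e_\zeta(b,a)$ shows that the same number bounds $|R_a|$ on $[\frac12,1]$.

Bernstein's lemma (see e.g. \cite{BE}) implies that a polynomial $Q$ of degree at most $k$ satisfies $|Q(y)|\leq(2|y|+1)^k\max_{[-1,1]}|Q|$ for all $y\in\C$. We use it in the variables $y=4\zeta\pm3$, for which $|y|\leq7$ on the unit disc, and obtain
\[
g\leq15^k\bigl((2/3)^{9k}g+2^kM(a,b)\bigr)\leq g/2+30^kM(a,b).
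\]
This gives \eqref{st1}.

\emph{Step 2.} We show that
\begin{equation}\label{st2}
M(a,b)\leq10^ke^{(b'-a)/10}g_a\qquad\text{if }a\leq b,\quad b'\in\Sg,\quad b'-b\geq k .
\end{equation}
Write \eqref{res} with $b'$ in place of $b$. The coefficient of $\zeta^k$ on the left is $0$. So the two functions
\[
e_\zeta(b',a)R_a(\zeta)\qquad\text{and}\qquad\chi(\zeta)\int_a^{b'}e_\zeta(b',\sigma(\tau))f(\tau)\Delta\tau
\]
have the same coefficient of $\zeta^k$. For the first function it is at most $10^ke^{(b'-a)/10}g_a$, by Cauchy's estimate on $|\zeta|=1/10$. In the second function both factors have nonnegative coefficients and $\chi(0)=1$. Hence the coefficient is at least $\int_a^bh_k(b',\sigma(\tau))f(\tau)\Delta\tau$. By Proposition~\ref{pE}iii) this is at least $M(a,b)$.

\emph{Step 3.} Fix $t\in\Sg$ with $t\leq T-90k$. Since the gaps have length at most $1$, we can choose $a,a',b,b'\in\Sg$ such that
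\begin{align*}
a-t&\in[2k,2k+1],& a'-a&\in[9k,9k+1],\\
b-t&\in[85k,85k+1],& b'-b&\in[k,k+1].
\end{align*}
Then $a'-t\leq12k$ and $b'-a\leq b-t$. Using \eqref{st1}, \eqref{st2} and \eqref{st1} again, we get
\begin{equation}\label{st3}
g_b\leq60^kM(a,b)\leq600^ke^{(b-t)/10}g_a\leq36000^ke^{(b-t)/10}M(a,a').
\end{equation}
In particular $M(a,a')>0$. For $|w|\leq1/2$ formula \eqref{res} gives
\begin{equation}\label{lap}
G_t(1-w)=\int_t^b\frac{f(\tau)}{e_{1-w}(\sigma(\tau),t)}\Delta\tau+\frac{G_b(1-w)}{e_{1-w}(b,t)} .
\end{equation}
The coefficient of $w^{j-1}$ on the left is $L((1-z)^{-j}e_z(t,0))$. We estimate the contributions of the two terms on the right for $1\leq j\leq k$.

For $s\geq t$ we have
\[
\frac{e_1(s,t)}{e_{1-w}(s,t)}=e^{w\ell(s,t)}\prod_{\tau\in[t,s)_\Sg}\Bigl(1-\frac{\mu(\tau)w}{1+\mu(\tau)}\Bigr)^{-1}.
\]
The Taylor coefficients of $(1-y)^{-1}$ dominate those of $e^y$, and $\mu/(1+\mu)\geq\mu/2$. So the coefficients of the displayed function dominate those of $e^{w(s-t)/2}$. Thus $1/e_{1-w}(s,t)$ has nonnegative coefficients, and for $s\in[a,a']_\Sg$ its coefficient of $w^{j-1}$ is at least $e^{-12k}k^{j-1}/(j-1)!\geq e^{-12k}$. The integral in \eqref{lap} therefore contributes at least $e^{-12k}M(a,a')$.

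Now let $|w|=1/2$ and $\zeta=1-w$. Then $|\zeta|\leq3/2$, $\re\zeta\geq1/2$ and $|\Arg\zeta|\leq\pi/6$. For every root $\lambda$ we have $|\Arg(\zeta/\lambda)|\geq\pi/3$, so $|1-\zeta/\lambda|\geq\sqrt3/2$. Moreover $|R_b(\zeta)|\leq(3/2)^kg_b$, because $\deg R_b<k$. Hence $|G_b(\zeta)|\leq2^kg_b$. By Cauchy's estimate, Proposition~\ref{pE}iii) and \eqref{st3}, the contribution of the last term of \eqref{lap} has modulus at most
\[
4^kg_b(2/3)^{b-t}\leq144000^ke^{-0.3(b-t)}M(a,a')\leq e^{-13k}M(a,a').
\]
Here we used $\ln(3/2)>0.4$, $144000<e^{12}$ and $b-t\geq85k$. So the sum of the two contributions is positive.
\end{proof}

We can now bound the interval on which a nonzero solution stays nonnegative.

\begin{theorem}\label{thO}
Let $\deg\chi\leq n$ and let all the roots of $\chi$ satisfy $\re\lambda\leq\alpha$ and $|\im\lambda|\geq\omega>0$. If a nonzero $\chi$-functional $L$ is nonnegative on a segment $\Sg$ of length $T$, then $\Theta_{\alpha+i\omega}(T,0)\leq690n$.
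\end{theorem}

\begin{proof}
Assume first that $\alpha=0$. We modify $\chi$, $L$ and $\Sg$ by two operations. In both of them $d\geq\omega$ and all the roots of the current polynomial satisfy $|\lambda|\geq d$. After each operation the functional is still nonzero and nonnegative on the current segment.

\emph{Closing gaps at level $d$.} For every root, $|\re\lambda|+|\im\lambda|\geq d$ and $\re\lambda\leq0$. So $|\im\lambda|\geq d+\re\lambda$, which means that $|\Arg(1+\lambda/d)|\geq\pi/4$. Apply Proposition~\ref{pP} to each pair of conjugate roots, counted with multiplicity, and multiply the resulting polynomials. We see that $\chi$ divides a nonzero element of $\Pc_{1/d}$ of degree at most $2n$. By Corollary~\ref{cG} there are fewer than $2n$ gaps longer than $1/d$. We close them, using Proposition~\ref{pG}a).

\emph{Removing roots at level $d$.} Suppose that all gaps have length at most $1/d$. Let $n_d$ be the number of roots with $d\leq|\lambda|<2d$, counted with multiplicity. For such a root
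\[
|\Arg(d-\lambda)^{-1}|\geq\frac{|\im\lambda|}{|d-\lambda|}\geq\frac{\omega}{3d},
\]
and $\lceil3\pi d/\omega\rceil\leq11d/\omega$. Apply Proposition~\ref{pP} to each of the $n_d/2$ pairs, in the variable $(d-z)^{-1}$. Multiply the resulting polynomials together and by $(d-z)^{-1}$. We get a nonzero function
\[
W(z)=\sum_{j=1}^kw_j(d-z)^{-j},\qquad w_j\geq0,\qquad k=n+\Bigl\lfloor\frac{11\,n_d\,d}{2\omega}\Bigr\rfloor,
\]
that vanishes at these $n_d$ roots with at least their multiplicities. Let $\chi'$ be $\chi$ with these roots removed. Then $L'(g)=L(Wg)$ is a $\chi'$-functional.

Suppose that the current length $T'$ is at least $90k/d$. By Proposition~\ref{pR}, $L'(e_z(t,0))>0$ at all points $t\leq T'-90k/d$ of the segment. In particular $L'\neq0$. We pass to $\chi'$, to $L'$ and to the segment formed by these points. The length decreases by at most $(90k+1)/d$, and all the remaining roots satisfy $|\lambda|\geq2d$.

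\emph{Iteration.} First close the gaps at level $\omega$, and let $T_0$ be the resulting length. Each closed gap had contributed less than $\pi/2$ to the rotation. So by \eqref{rot} the original segment satisfies
\begin{equation}\label{first}
\Theta_{i\omega}(T,0)\leq\omega T_0+\pi n .
\end{equation}
Then, for $d=\omega,2\omega,4\omega,\ldots$, remove the roots at level $d$ and close the gaps at level $2d$. The gaps closed at this stage have length at most $1/d$. Hence the stage shortens the segment by at most
\[
\frac{90k+1}{d}+\frac{2n}{d}\leq\frac{93n}{d}+\frac{495\,n_d}{\omega}.
\]
The sum of these bounds over all stages is at most $681n/\omega$. If $T_0>681n/\omega$, then every stage can be carried out. After finitely many stages no roots are left, while the functional is nonzero. This is impossible. Hence $T_0\leq681n/\omega$, and \eqref{first} gives $\Theta_{i\omega}(T,0)\leq685n$.

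Now let $\alpha$ be arbitrary. The assumption is preserved when $\alpha$ increases, and the rotation is continuous in $\alpha$. So we may exclude countably many values of $\alpha$ and assume that $1+\mu\alpha\neq0$ for all gaps.

If $\alpha<0$, put $\delta=-1/\alpha$. Taken monic, $\chi$ has nonnegative coefficients in powers of $z-\alpha=(1+\delta z)/\delta$. By Corollary~\ref{cG} there are fewer than $n$ gaps longer than $\delta$. Closing them preserves nonnegativity and lowers the rotation by at most $\pi n$. After this, or at once if $\alpha\geq0$, we have $1+\mu\alpha>0$ for all gaps.

Replace each gap of length $\mu$ by a gap of length $\tilde\mu=\mu/(1+\mu\alpha)$. In other words, let $\tilde\Sg$ be the image of $\Sg$ under the increasing bi-Lipschitz map $t\mapsto\tilde t=\ell(t,0)+\sum_{\tau<t}\tilde\mu(\tau)$. From $1+\mu z=(1+\mu\alpha)(1+\tilde\mu(z-\alpha))$ we get
\[
e^\Sg_z(t,0)=e^\Sg_\alpha(t,0)\,e^{\tilde\Sg}_{z-\alpha}(\tilde t,0),\qquad
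\Theta^\Sg_{\alpha+i\omega}(t,0)=\Theta^{\tilde\Sg}_{i\omega}(\tilde t,0).
\]
As $e^\Sg_\alpha(t,0)>0$, the nonzero $\chi(z+\alpha)$-functional $g\mapsto L(g(z-\alpha))$ is nonnegative on $\tilde\Sg$. By the case $\alpha=0$, the original rotation is at most $685n+\pi n\leq690n$.
\end{proof}

\section{Controllability}\label{sec4}

We begin with the criterion. The time scale enters it through the following notion.

\begin{definition}
Let $\sup\T=\infty$. A real number $\lambda$ is \emph{nonoscillatory} on $\T$ if $1+\mu(t)\lambda\geq0$ for all sufficiently large $t\in\T$.
\end{definition}

Let $\mu_\infty=\limsup_{t\to\infty}\mu(t)$, with $1/0=\infty$ and $1/\infty=0$. Every $\lambda>-1/\mu_\infty$ is nonoscillatory, and no $\lambda<-1/\mu_\infty$ is. The next notion does not involve the time scale.

\begin{definition}
A real eigenvalue $\lambda$ of $A$ is \emph{one-sided} if there is $v\in\R^n\setminus\{0\}$ such that $v^TA=\lambda v^T$ and $v^TBu\geq0$ for all $u\in U$.
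\end{definition}

\begin{theorem}\label{thB}
Let $\T$ be any time scale with $\sup\T=\infty$. The following conditions are equivalent:\\
a) for every $t_0\in\T$ there is $t_1\in\T$ such that $\Sigma$ is $U$-controllable on $[t_0,t_1]_\T$,\\
b) $\Sigma$ is $U$-controllable from every initial time $t_0\in\T$,\\
c) the rank condition \eqref{rank} holds and no one-sided eigenvalue of $A$ is nonoscillatory on $\T$.
\end{theorem}

\begin{proof}
a) $\Rightarrow$ b). This is clear.

b) $\Rightarrow$ c). We have seen that \eqref{rank} is necessary. Suppose that $\lambda$ is one-sided, with a vector $v$ as in the definition, and nonoscillatory. For large $t_0$ we have $e_\lambda(t,s)\geq0$ whenever $t_0\leq s\leq t$. Every trajectory starting from $0$ at $t_0$ then satisfies
\[
v^Tx(t_1)=\int_{t_0}^{t_1}e_\lambda(t_1,\sigma(\tau))\,v^TBu(\tau)\Delta\tau\geq0 ,
\]
contrary to b).

c) $\Rightarrow$ a). Fix $t_0$. We distinguish two cases.

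\emph{Case 1: $\mu_\infty=0$.} All real numbers are nonoscillatory, so $A$ has no one-sided eigenvalue. Suppose that $\Sigma$ is not $U$-controllable on any of the intervals $[t_0,t_k]_\T$, where $t_k\to\infty$. Let $\Sg_k$ be their reflected segments and let $c_k$ be unit vectors given by Proposition~\ref{pD}. We may assume that $c_k\to c\neq0$.

Fix $s\geq0$. The largest length of a gap of $\Sg_k$ meeting $[0,s]$ tends to $0$. Hence $s_k=\max(\Sg_k\cap[0,s])$ tends to $s$, and $e^{\Sg_k}_A(s_k,0)\to e^{sA}$ by Proposition~\ref{pE}i) and ii). Thus $c$ belongs to the closed convex cone
\[
K=\{v\in\R^n:v^Te^{sA}Bu\geq0\text{ for all }s\geq0,\ u\in U\}.
\]
The rest is the classical continuous-time argument. By \eqref{rank}, $K$ is pointed. It is invariant under $(\gamma I-A^T)^{-1}=\int_0^\infty e^{-\gamma s}e^{sA^T}ds$ for large $\gamma$. So it contains an eigenvector of $A^T$. The corresponding eigenvalue is one-sided, which is a contradiction.

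\emph{Case 2: $\mu_\infty>0$.} There is $\delta>0$ such that gaps longer than $\delta$ occur arbitrarily late and all one-sided eigenvalues lie in $(-\infty,-1/\delta]$. Indeed, if there are no one-sided eigenvalues, take any $\delta\in(0,\mu_\infty)$. Otherwise let $\lambda$ be the largest of them. By c), $1+\mu(t)\lambda<0$ for arbitrarily large $t$, so we may take $\delta=-1/\lambda$.

Let $\psi(z)=\prod(z-\lambda)$, where the product runs over all eigenvalues of $A$ in $(-\infty,-1/\delta]$, with algebraic multiplicities. Then $\psi\in\Pc_\delta$. The image $V$ of $\psi(A^T)$ is invariant under $A^T$, and no eigenvalue of $A^T|_V$ is one-sided. Consider the decreasing sequence of closed convex cones
\[
K_j=\{v\in V:v^T(I+\delta A)^iBu\geq0\text{ for }0\leq i\leq j,\ u\in U\}.
\]
Their intersection is pointed by \eqref{rank} and is invariant under $I+\delta A^T$. It contains no eigenvector of $A^T$, so it equals $\{0\}$. By compactness of the unit sphere, $K_J=\{0\}$ for some $J$.

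Let $t_1$ be the right end of a gap longer than $\delta$, so late that $[\sigma(t_0),t_1]_\T$ has $N\geq J+n$ such gaps. Suppose that $\Sigma$ is not $U$-controllable on $[t_0,t_1]_\T$, and take $c$ from Proposition~\ref{pD}. We apply Proposition~\ref{pG} to the reflected segment and to each $L_{c,u}$. The function $E$ is the same for all $u$. Part b), used for $\psi(z)(1+\delta z)^i$ with $0\leq i\leq J$, shows that $\psi(A^T)E(A^T)c\in K_J$. So this vector is zero. Consequently $L_{c,u}(EP)=0$ for $P(z)=\psi(z)(1+\delta z)^{N-\deg\psi}$.

By the choice of $t_1$, the first gap of the reflected segment longer than $\delta$ starts at $0$. Part c) and Proposition~\ref{pV} now give $L_{c,u}=0$ for all $u\in U$. This contradicts Proposition~\ref{pD}.
\end{proof}

With one nonnegative input every real eigenvalue is one-sided, since $v$ may be replaced by $-v$.

\begin{corollary}\label{c1}
Let $\sup\T=\infty$, $m=1$ and $U=\R_+$. Then $\Sigma$ is $U$-controllable from every initial time iff \eqref{rank} holds and $A$ has no real eigenvalue that is nonoscillatory on $\T$.
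\end{corollary}

\begin{rem}
For $\T=\R$ all real numbers are nonoscillatory, and we recover the criteria of \cite{SY} and \cite{Br} for conic constraints. For $\T=\Z$ the nonoscillatory numbers are those with $1+\lambda\geq0$, and Corollary~\ref{c1} is the criterion of \cite{EM} for the transition matrix $I+A$. For $\T=q^\N$ with $q>1$ they form the half-line $[0,\infty)$. Theorem~\ref{thB} also shows that a system that is $U$-controllable in continuous time is $U$-controllable from every initial time on every time scale unbounded above.
\end{rem}

\begin{rem}
In condition a) one cannot require controllability for all large $t_1$. Consider $x^\Delta=-x+u$, $u\geq0$, on a discrete time scale whose gaps have lengths $1$ and $2$ alternately. Condition c) holds. However, after a gap of length $1$ the state equals the last value of the control. So $\Rc^{[t_0,t_1]}$ eventually alternates between $\R$ and $\R_+$.
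\end{rem}

We pass to the bound on time. The time scale may now be bounded.

\begin{theorem}\label{thT}
Assume that \eqref{rank} holds and that all the eigenvalues of $A$ satisfy $\re\lambda\leq\alpha$ and $|\im\lambda|\geq\omega>0$. Then, for any time scale $\T$, the system $\Sigma$ is $U$-controllable on every interval $[t_0,t_1]_\T$ such that
\[
\Theta_{\alpha+i\omega}(t_1,t_0)\geq700n .
\]
\end{theorem}

\begin{proof}
Otherwise Proposition~\ref{pD} gives a nonzero $\chi$-functional that is nonnegative on the reflected segment, where $\chi$ is the characteristic polynomial of $A$. This segment has the same Lebesgue measure and the same gaps as $[t_0,t_1]_\T$, except for a possible gap at $t_0$. So its rotation is at least $700n-\pi>690n$, contrary to Theorem~\ref{thO}.
\end{proof}

By \eqref{rot}, for a spectrum in the closed left half-plane the condition concerns only the length of the interval, with each gap counted up to $1/\omega$.

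\begin{corollary}
Assume that \eqref{rank} holds and that all the eigenvalues of $A$ satisfy $\re\lambda\leq0$ and $|\im\lambda|\geq\omega>0$. Then $\Sigma$ is $U$-controllable on $[t_0,t_1]_\T$ whenever
\[
\ell(t_1,t_0)+\sum_{\tau\in[t_0,t_1)_\T}\min\{\mu(\tau),1/\omega\}\geq900n/\omega .
\]
\end{corollary}

Theorem~\ref{thT} is optimal up to the constant. The following lower bound applies, in particular, to systems that satisfy all its assumptions on $A$ and $B$. The condition on $\mu$ is automatic for $\alpha\geq0$.

\begin{proposition}\label{pS}
Let $n$ be even, $m=1$, $U=\R_+$, and let $A$ have the characteristic polynomial $((z-\alpha)^2+\omega^2)^{n/2}$ with $\omega>0$. Assume that $1+\mu(\tau)\alpha>0$ for $\tau\in[t_0,t_1)_\T$. If $\Sigma$ is $U$-controllable on $[t_0,t_1]_\T$, then $\Theta_{\alpha+i\omega}(t_1,t_0)>n/3$.
\end{proposition}

\begin{proof}
Adding controls that reach $x\neq0$ and $-x$, we get a control $u\geq0$ with positive integral that steers $0$ to $0$. The entire function
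\[
F(z)=\int_{t_0}^{t_1}e_{\alpha+z}(t_1,\sigma(\tau))u(\tau)\Delta\tau
\]
has nonnegative Taylor coefficients, $F(\omega)>0$ and $F(A-\alpha I)B=0$. By \eqref{rank}, $B$ is a cyclic vector of $A$. So $F$ has zeros of order at least $n/2$ at $\pm i\omega$. The function $\beta(z)=4(z^2+\omega^2)/(z^2+16\omega^2)$ has modulus $1$ on the circle $|z|=2\omega$, where $|F(z)|\leq F(2\omega)$. The maximum principle for $F/\beta^{n/2}$ gives
\[
F(\omega)\leq(8/17)^{n/2}F(2\omega).
\]
For a gap of length $\mu$ put $y=\mu\omega/(1+\mu\alpha)$. Then
\[
\ln\frac{1+\mu(\alpha+2\omega)}{1+\mu(\alpha+\omega)}=\ln\frac{1+2y}{1+y}\leq\frac{y}{1+y}\leq\arctan y=\Arg(1+\mu(\alpha+i\omega)).
\]
So \eqref{prod} yields $F(2\omega)\leq F(\omega)\exp\Theta_{\alpha+i\omega}(t_1,t_0)$. Hence the rotation is at least $\frac n2\ln\frac{17}8>\frac n3$.
\end{proof}

By Corollary~\ref{c1}, a controllable single-input system may also have real eigenvalues, provided that sufficiently long gaps recur. For such systems the time is bounded by counting these gaps, regardless of what lies between them.

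\begin{proposition}\label{pL}
Assume that \eqref{rank} holds, $\delta>0$, and $A$ has no real eigenvalue greater than $-1/\delta$. Let $\theta$ be the minimum of $|\Arg(1+\delta\lambda)|$ over the eigenvalues of $A$. If $t_1$ is the right end of a gap longer than $\delta$ and $[\sigma(t_0),t_1]_\T$ has at least $n\lceil\pi/\theta\rceil$ such gaps, then $\Sigma$ is $U$-controllable on $[t_0,t_1]_\T$.
\end{proposition}

\begin{proof}
Let $N$ be the number of these gaps. By Proposition~\ref{pP} the characteristic polynomial $\chi$ of $A$ divides a nonzero element of $\Pc_\delta$ of degree at most $N$. Multiplying by a power of $1+\delta z$, we make the degree equal to $N$. By Proposition~\ref{pG}c) and Proposition~\ref{pV}, both with $r=0$, every $\chi$-functional that is nonnegative on the reflected segment is zero. It remains to apply Proposition~\ref{pD}.
\end{proof}

\begin{ex}
Let $A={\rm diag}(-1,\ldots,-n)$, $B=(1,\ldots,1)^T$ and $U=\R_+$. In continuous time this system is positive, so trajectories starting from $0$ never leave $\R^n_+$. Now let
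\[
\T=[0,\infty)\setminus\bigcup_{k\geq3}(k!,k!+2).
\]
The removed set has density zero. Nevertheless the system is $U$-controllable from every initial time. Proposition~\ref{pL} with $\delta=1$ and $\theta=\pi$ shows that it is $U$-controllable on $[0,(n+2)!+2]_\T$, an interval with only $n$ gaps.
\end{ex}

\begin{rem}
If there are several inputs and $A$ has nonoscillatory real eigenvalues, then in general the time cannot be bounded in terms of $A$ and $\T$ alone. Let $\T=\R$, $U=\R^2_+$, $0<\varepsilon<1$ and
\[
A=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad
B=\begin{pmatrix}1&-1\\1&-\varepsilon\end{pmatrix}.
\]
Condition c) of Theorem~\ref{thB} holds. For $c=(-\varepsilon,1)^T$ we have $c^Te^{sA}B=(e^{-s}-\varepsilon,\ \varepsilon(1-e^{-s}))$, which is nonnegative for $0\leq s\leq\ln(1/\varepsilon)$. So the system is not $U$-controllable on any interval of length at most $\ln(1/\varepsilon)$, and this number is arbitrarily large for small $\varepsilon$.
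\end{rem}

\end{document}
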